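\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pt}{\tilde{P}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\qt}{\tilde{q}}
\newcommand{\etat}{\tilde{\eta}}
\newcommand{\ks}{\kappa^*}
\newcommand{\khat}{\widehat{\kappa}}
\newcommand{\wa}{\widehat{\alpha}}
\newcommand{\wR}{\widehat{\mathcal{R}}}
\newcommand{\fhat}{\widehat{f}_n}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{\bf Label Noise on a Line: Short Proofs of Maximal Denoising and Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training labels are corrupted at random, each observed class is a mixture of the two true classes, with unknown weights. Blanchard, Flaska, Handy, Pozzi and Scott showed that two distinct observed distributions have exactly one explanation with total noise below one and mutually irreducible classes, and that this explanation removes the most noise. They also characterized it by four axioms and used it to build kernel classifiers. We give short proofs of their identifiability, necessity and consistency theorems.

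Identifiability and maximal denoising are read off from the segment of probability distributions on the line through the observed pair. Necessity holds because a continuous map on a triangle with countable range is constant. For consistency, we compare the estimated and the ideal loss through their ratio instead of their difference. Rates of convergence, support conditions and clipping then become unnecessary, and one theorem covers both of the original consistency statements, once an erroneous class weight in them is corrected.
\end{abstract}

\section{Introduction}

Consider two classes with distributions $P_0$ and $P_1$ on a measurable space $(\sX,\mathfrak{S})$. Under random label noise, the examples labeled $0$ and $1$ are drawn from
\begin{align}
\Pt_0&=(1-\pi_0)P_0+\pi_0P_1, \label{eq:c0}\\
\Pt_1&=(1-\pi_1)P_1+\pi_1P_0, \label{eq:c1}
\end{align}
where neither the \emph{proportions} $\pi_0,\pi_1\in[0,1]$ nor the \emph{sources} $P_0,P_1$ are known. Given $\Pt_0\neq\Pt_1$, we call any such quadruple $(\pi_0,\pi_1,P_0,P_1)$ a \emph{solution}. There are usually many. To single one out, \citet{bfhps} impose two conditions, whose labels we keep:
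\begin{description}
\item[(A)] $\pi_0+\pi_1<1$.
\item[(C)] $P_0$ and $P_1$ are \emph{mutually irreducible}: neither is a mixture that gives positive weight to the other.
\end{description}
Their central result (Theorem 12 there) states that exactly one solution meets both conditions, describes all solutions satisfying {\bf (A)}, and shows that the distinguished one is maximally denoised. It is accompanied by a necessity theorem (Theorem 11) and two consistency theorems (Theorems 18 and 19). We prove all four without using any lemma of that paper.

The first simplification concerns the central result. The original proof passes to a decoupled model, establishes a bijection between the two models, transfers irreducibility across it, and imports a decomposition theorem. We replace these steps by one choice of coordinate, in which \eqref{eq:c0}--\eqref{eq:c1} become two scalar equations.

The second concerns necessity. The original proof introduces a critical noise level, distinguishes two orientations, and reaches a contradiction along a convergent subsequence. We observe instead that the stability axiom allows only countably many sources on a line, so that the continuity axiom leaves no choice.

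The third concerns consistency. The original analysis multiplies the error in an estimated class weight by a bound on the loss that grows with the sample size. This is handled in two ways: by a rate of convergence for the weight, which requires a condition on the supports, or by clipping, which excludes the logistic loss. We use only that the loss is nonnegative, so that a small error in the weight changes the loss by a factor close to one. The resulting argument is one chain of inequalities, and needs neither restriction.

Theorems 11 and 12 are proved as originally stated. Theorems 18 and 19 are false with the class weight printed there, as Appendix~\ref{app:weight} shows, and we prove them with the correct weight. The population results use no outside theorem. The statistical results use the VC inequality and the symmetrization and contraction inequalities, as the original proofs do.

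\subsection{Related Work}

The results of \citet{bfhps} grew out of \citet{sbh13} and \citet{scott15}. Irreducibility, the maximal mixture proportion, and the estimator of Section~\ref{sec:mpe} together with its consistency are due to \citet{bls10}.

The geometry we use has clear precedents. \citet{hks14} describe the identified set of a two-component mixture by two scalars that locate the components on the line through the observed distributions, and \citet{jhs17} obtain point identification from tail conditions. \citet{bs14} show that distributions are jointly irreducible exactly when every distribution in their span has nonnegative coefficients. \citet{kbs19} compute maximal proportions from mixture weights; once an irreducible pair is given, formula \eqref{eq:kappa} below is the two-class case of their computation. \citet{jwr16} rederive identifiability and the feasible region by inverting the mixture, and \citet{wv14} extend the original lemmas to reducible sources. Our economy at this stage comes from constructing the endpoints first, so that existence, uniqueness and extremality follow together.

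The reduction of label noise to cost-sensitive classification is due to \citet{ndrt13}, and the calibration of weighted losses to \citet{scott12}. \citet{menon15} and \citet{lt16} recover the noise rates from the extreme values of the noisy class probability, and \citet{rk19} obtain rates for this approach under smoothness assumptions, which are not made here.

The lemma of \citet{bfhps} that produces the erroneous weight is the subject of a corrigendum \citep{bs18}. We cite it from memory and have not been able to compare our argument with its text; we claim no priority for the correction. Subject to this caveat, we know of no earlier use in this problem of the countability argument or of the multiplicative comparison, although both devices are elementary.

\subsection{Notation}

For distributions $F$ and $H$, the maximal proportion of $H$ in $F$ is
\[
\ks(F|H):=\sup\{\kappa\in[0,1]: F=(1-\kappa)G+\kappa H\text{ for some distribution }G\}.
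\]
Thus {\bf (C)} says that $\ks(P_0|P_1)=\ks(P_1|P_0)=0$. Throughout,
\[
\kappa_0:=\ks(\Pt_0|\Pt_1),\qquad \kappa_1:=\ks(\Pt_1|\Pt_0),\qquad d:=1-\pi_0-\pi_1 .
\]
Suprema and minimizers that depend on a sample are assumed measurable, as is customary.

\subsection{Outline}

Section~\ref{sec:chord} sets up the coordinate, and Section~\ref{sec:mutual} proves the two population theorems. Section~\ref{sec:mpe} treats the estimation of $\ks$, and Section~\ref{sec:consist} proves consistency. The appendix explains the change of weight.

\section{The Contamination Model on a Chord}
\label{sec:chord}

Two distinct distributions determine a line in the vector space of finite signed measures. We call the set of probability distributions on that line their \emph{chord}.

\begin{lemma}
\label{lem:chord}
A chord is a closed segment. If $Q_0,Q_1$ are its endpoints and $Q_t:=(1-t)Q_0+tQ_1$ for $t\in\mathbb{R}$, then for $0\le s<t\le1$,
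\begin{equation}
\label{eq:kappa}
\ks(Q_s|Q_t)=\frac{s}{t},\qquad \ks(Q_t|Q_s)=\frac{1-t}{1-s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F\ne H$ be distributions. The signed measure $F+u(H-F)$ has mass one, so it is a distribution iff its value on every $S\in\mathfrak{S}$ lies in $[0,1]$. Each $S$ confines $u$ to a closed interval containing $[0,1]$, and this interval is bounded when $F(S)\ne H(S)$. Their intersection is therefore a compact interval.

The equation $Q_s=(1-\kappa)G+\kappa Q_t$ is impossible for $\kappa=1$. For $0\le\kappa<1$ it says that $G=Q_u$ with $u=(s-\kappa t)/(1-\kappa)\le s$. This is a distribution iff $u\ge0$, that is, iff $\kappa\le s/t$. Reversing the chord gives the second formula.
\end{proof}

Now write $\Pt_0=Q_a$ and $\Pt_1=Q_b$ on the chord of these two distributions. In any solution the sources are distinct and their line contains $\Pt_0$ and $\Pt_1$. Hence $P_0=Q_s$ and $P_1=Q_t$ for some $s,t\in[0,1]$, and \eqref{eq:c0}--\eqref{eq:c1} become
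\begin{equation}
\label{eq:scalar}
a=s+\pi_0(t-s),\qquad b=t-\pi_1(t-s).
\end{equation}
Subtracting gives
\begin{equation}
\label{eq:length}
b-a=d\,(t-s),
\end{equation}
so $d\ne0$. For any proportions with $d\neq0$, the system \eqref{eq:scalar} has the unique real solution
\begin{equation}
\label{eq:inverse}
s=\frac{a(1-\pi_1)-b\,\pi_0}{d},\qquad
1-t=\frac{(1-b)(1-\pi_0)-(1-a)\pi_1}{d}.
\end{equation}

\section{Mutual Irreducibility: Identifiability, Maximal Denoising, and Necessity}
\label{sec:mutual}

If $a<b$, a solution satisfying {\bf (A)} is just an interval $[s,t]$ with $[a,b]\subseteq[s,t]\subseteq[0,1]$. Both theorems of this section single out the largest such interval.

\subsection{Identifiability and Maximal Denoising}

\begin{thm}[\citealp{bfhps}, Theorem 12]
\label{thm:main}
Let $\Pt_0\ne\Pt_1$, and let $\Lambda$ be the set of solutions satisfying {\bf (A)}.
\begin{enumerate}
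\item Exactly one element $(\pi_0^*,\pi_1^*,P_0^*,P_1^*)$ of $\Lambda$ satisfies {\bf (C)}.
\item We have $\kappa_0,\kappa_1<1$ and
\[
\pi_0^*=\frac{\kappa_0(1-\kappa_1)}{1-\kappa_0\kappa_1},\qquad
\pi_1^*=\frac{\kappa_1(1-\kappa_0)}{1-\kappa_0\kappa_1}.
\]
\item Projection to $(\pi_0,\pi_1)$ maps $\Lambda$ bijectively onto the (possibly degenerate) quadrilateral defined by $\pi_0,\pi_1\ge0$ and
\begin{equation}
\label{eq:feas}
\pi_0\le\kappa_0(1-\pi_1),\qquad \pi_1\le\kappa_1(1-\pi_0).
\end{equation}
\item The element in part 1 is the only maximizer of $\pi_0+\pi_1$ on $\Lambda$, the only maximizer of $\|P_1-P_0\|_{TV}$ on $\Lambda$, and the only extreme point at which both inequalities \eqref{eq:feas} are equalities.
\end{enumerate}
\end{thm}

\begin{proof}
Orient the chord so that $a<b$. By \eqref{eq:length}, {\bf (A)} means $s<t$, and by \eqref{eq:kappa}, {\bf (C)} then means $(s,t)=(0,1)$. In view of \eqref{eq:scalar}, this gives exactly one solution, $(a,1-b,Q_0,Q_1)$, proving part 1.

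By \eqref{eq:kappa}, $\kappa_0=a/b<1$ and $\kappa_1=(1-b)/(1-a)<1$. Let $\pi_0,\pi_1\ge0$. If $d>0$, then by \eqref{eq:inverse} the inequalities \eqref{eq:feas} read $s\ge0$ and $t\le1$. Since $s<t$, they hold exactly when $Q_s$ and $Q_t$ are distributions. Moreover, \eqref{eq:feas} itself forces $d>0$: the second inequality gives $\pi_1<1$, and then the first gives $\pi_0<1-\pi_1$. As \eqref{eq:inverse} determines the sources from the proportions, part 3 follows.

Both inequalities are equalities iff $(s,t)=(0,1)$. These two linear equations have determinant $1-\kappa_0\kappa_1>0$, so they define a vertex, and solving them gives part 2. Finally,
\[
\pi_0+\pi_1=1-\frac{b-a}{t-s}
\qquad\text{and}\qquad
\|P_1-P_0\|_{TV}=(t-s)\,\|Q_1-Q_0\|_{TV}
\]
increase strictly with $t-s$, which is largest only at $(s,t)=(0,1)$. This proves part 4.
\end{proof}

\subsection{Necessity}

Let $\psi(\pi_0,\pi_1,P_0,P_1)$ be the pair $(\Pt_0,\Pt_1)$ given by \eqref{eq:c0}--\eqref{eq:c1}. A \emph{decontamination operator} $\phi=(\phi_\pi,\phi_P)$ assigns a solution to each pair in its domain, with proportions $\phi_\pi$ and sources $\phi_P$. The values of $\phi_P$ are called \emph{$\phi$-sources}.

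\begin{thm}[\citealp{bfhps}, Theorem 11]
\label{thm:nec}
Suppose that a decontamination operator $\phi$ has the following properties.
\begin{enumerate}
\item[(i)] Universality: its domain consists of all pairs of distinct distributions.
\item[(ii)] Symmetry: exchanging its two arguments exchanges the two proportions and the two sources.
\item[(iii)] Continuity: for all $P_0\ne P_1$, the proportions $\phi_\pi(\psi(\pi_0,\pi_1,P_0,P_1))$ are continuous in $(\pi_0,\pi_1)$ on $\{\pi_0,\pi_1\ge0,\ \pi_0+\pi_1<1\}$.
\item[(iv)] Stability: each $\phi$-source $(P_0,P_1)$ admits $\epsilon>0$ such that $\phi_P(\psi(\pi_0,\pi_1,P_0,P_1))=(P_0,P_1)$ whenever $\pi_0,\pi_1\in[0,\epsilon]$.
\end{enumerate}
Then $\phi$ always returns the solution satisfying {\bf (A)} and {\bf (C)}.
\end{thm}

\begin{proof}
Fix a chord. For distinct $a,b\in[0,1]$, in either order, define $r(a,b)=(s,t)$ by $\phi_P(Q_a,Q_b)=(Q_s,Q_t)$. We must show that $r=(0,1)$ on the triangle $\sT=\{(a,b):0\le a<b\le1\}$.

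If $(s,t)$ is a value of $r$, then $s\ne t$, and by (iv) and \eqref{eq:scalar}, $r$ takes this value throughout a small square with a corner at $(s,t)$. Every value is therefore taken at a rational point, so $r$ has countable range. On the other hand, $(Q_a,Q_b)=\psi(a,1-b,Q_0,Q_1)$, so $r$ is continuous on $\sT$ by (iii) and \eqref{eq:inverse}. By the intermediate value theorem, $r$ is constant on the convex set $\sT$.

The constant $r(0,1)$ is $(0,1)$ or $(1,0)$, since $0$ and $1$ must lie between its coordinates. In either case $(Q_0,Q_1)$ is a $\phi$-source, by (ii) in the second case. Now (iv) with $\pi_0=\pi_1=0$ gives $r(0,1)=(0,1)$.
\end{proof}

\section{Mixture Proportion Estimation Without a Rate}
\label{sec:mpe}

Only consistency of an estimator of $\ks$ will be needed. This is a result of \citet{bls10}, and we include a proof for completeness. A decomposition $F=(1-\kappa)G+\kappa H$ exists iff $F-\kappa H$ is a nonnegative measure. Therefore
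\begin{equation}
\label{eq:inf}
\ks(F|H)=\inf_{S:\,H(S)>0}\frac{F(S)}{H(S)}.
\end{equation}

We use the VC inequality in the following form \citep[see][Chapters 2--4]{dl01}. If $\widehat Q$ is the empirical measure of $m$ independent draws from $Q$, and $\sS$ has VC dimension $V$, then with probability at least $1-\delta$,
\[
\sup_{S\in\sS}|\widehat Q(S)-Q(S)|\le3\sqrt{\frac{V\log(m+1)+\log(2/\delta)}{m}}.
\]
Fix classes $\sS_1,\sS_2,\ldots$ of finite VC dimension, and let $\epsilon_k(m)$ be this bound for $\sS_k$ with $\delta=1/(mk^2)$. From samples of sizes $m$ and $m'$ drawn from $F$ and $H$, form
\[
\khat:=\min\Bigg\{1,\ \inf_{k\ge1}\ \inf_{S\in\sS_k}
\frac{\widehat F(S)+\epsilon_k(m)}{\big(\widehat H(S)-\epsilon_k(m')\big)_+}\Bigg\},
\]
where a ratio with zero denominator is infinite.

\begin{lemma}
\label{lem:mpe}
If restricting $S$ to $\bigcup_k\sS_k$ does not change the infimum \eqref{eq:inf}, then $\khat\to\ks(F|H)$ in probability as $\min\{m,m'\}\to\infty$.
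\end{lemma}

\begin{proof}
With probability at least $1-2/m-2/m'$, the VC bounds hold for both samples and all $k$. Every finite ratio in the definition of $\khat$ then has $H(S)>0$ and is at least $F(S)/H(S)$, so $\khat\ge\ks$. For the other direction, fix $k$ and $S\in\sS_k$ with $H(S)>0$. By the law of large numbers its ratio tends to $F(S)/H(S)$, which can be chosen arbitrarily close to $\ks$.
\end{proof}

\section{Consistent Classification with Estimated Weights}
\label{sec:consist}

\subsection{Setting}

Let $(X,Y,\Yt)$ be a feature vector, its true label and its observed label, with $\Yt$ independent of $X$ given $Y$. Write $P$ and $\Pt$ for the laws of $(X,Y)$ and $(X,\Yt)$, and $P_X$ for that of $X$. The probabilities $q:=\Pr(Y=1)$ and $\qt:=\Pr(\Yt=1)$ lie in $(0,1)$. Put
\[
\pi_i:=\Pr(Y\ne i\mid\Yt=i),\qquad \mu_i:=\Pr(\Yt\ne i\mid Y=i).
\]
The laws $P_i$ of $X$ given $Y=i$, and $\Pt_i$ of $X$ given $\Yt=i$, satisfy \eqref{eq:c0}--\eqref{eq:c1}. We observe $n$ independent pairs $(X_j,\Yt_j)\sim\Pt$ and want to minimize
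\[
R_P(f):=P\big(\ind{f(X)>0}\ne Y\big)
\]
over measurable $f:\sX\to\mathbb{R}$. A star on a risk denotes its infimum over all such $f$.

Assume {\bf (A)} from now on, and set
\begin{equation}
\label{eq:alpha}
c:=1-\mu_0-\mu_1,\qquad \alpha:=\tfrac12(1+\mu_0-\mu_1).
\end{equation}
The covariance of $Y$ and $\Yt$ equals both $q(1-q)c$ and $\qt(1-\qt)d$. Hence $c>0$ and $\alpha\in(0,1)$. The class probabilities $\eta(x):=\Pr(Y=1\mid X=x)$ and $\etat(x):=\Pr(\Yt=1\mid X=x)$ satisfy $\etat=\mu_0+c\eta$, that is,
\begin{equation}
\label{eq:threshold}
\alpha-\etat=\tfrac c2\,(1-2\eta).
\end{equation}

\subsection{Weighted Surrogate Losses}

A loss is a measurable map $L:\{0,1\}\times\mathbb{R}\to[0,\infty)$. Its risk under a law $W$ on $\sX\times\{0,1\}$ is $R_{W,L}(f):=\E_WL(Y,f(X))$. It is \emph{classification calibrated} if for every $W$ there is an increasing continuous $\theta$ with $\theta(0)=0$ such that
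\[
R_W(f)-R_W^*\le\theta\big(R_{W,L}(f)-R_{W,L}^*\big)\quad\text{for all }f.
\]
The hinge and logistic losses are examples \citep{bjm06}. For $\beta\in(0,1)$, define $w_\beta(0):=\beta$, $w_\beta(1):=1-\beta$ and $L_\beta(y,z):=w_\beta(y)L(y,z)$, and let
\[
\sR(f):=\E L_\alpha(\Yt,f(X)),\qquad
\wR_\beta(f):=\frac1n\sum_{j=1}^nL_\beta(\Yt_j,f(X_j)).
\]
The next lemma combines results of \citet{ndrt13} and \citet{scott12}. We prove it by absorbing the weights into the distribution, as in \citet{zla03}.

\begin{lemma}
\label{lem:reduce}
If $L$ is classification calibrated, there is an increasing continuous $\bar\theta$ with $\bar\theta(0)=0$ such that $R_P(f)-R_P^*\le\bar\theta(\sR(f)-\sR^*)$ for all $f$.
\end{lemma}

\begin{proof}
Let $W$ have density $w_\alpha(y)/Z$ with respect to $\Pt$, where $Z:=\E w_\alpha(\Yt)$. Then $\sR=ZR_{W,L}$, and conditioning on $X$ gives
\begin{align}
ZR_W(f)&=(1-\alpha)\qt+\E\big[(\alpha-\etat(X))\ind{f(X)>0}\big], \label{eq:W}\\
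R_P(f)&=q+\E\big[(1-2\eta(X))\ind{f(X)>0}\big]. \nonumber
\end{align}
By \eqref{eq:threshold}, $R_P(f)-R_P^*=(2Z/c)(R_W(f)-R_W^*)$. Take $\bar\theta(z)=(2Z/c)\,\theta(z/Z)$.
\end{proof}

\subsection{Estimating the Weight}

Under {\bf (C)}, Theorem~\ref{thm:main} shows that the inequalities \eqref{eq:feas} are equalities, so $\kappa_0=\pi_0/(1-\pi_1)$ and $\kappa_1=\pi_1/(1-\pi_0)$. Bayes' rule then gives
\begin{equation}
\label{eq:mu}
\mu_0=\frac{\qt\kappa_1}{\qt\kappa_1+1-\qt},\qquad
\mu_1=\frac{(1-\qt)\kappa_0}{(1-\qt)\kappa_0+\qt}.
\end{equation}
Estimate $\qt$ by the fraction of labels equal to $1$, and $\kappa_0,\kappa_1$ by applying $\khat$ to the two observed classes. Substituting into \eqref{eq:mu} and \eqref{eq:alpha} defines $\wa\in(0,1)$; if an observed class is empty, put $\wa=\frac12$. Either of the following conditions on the VC classes will do.
\begin{description}
\item[(AP)] For every distribution $Q$ and every $S^*\in\mathfrak{S}$, $\inf_k\inf_{S\in\sS_k}Q(S\triangle S^*)=0$.
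\item[(AP$'$)] For $i=0,1$, some $S_i\in\bigcup_k\sS_k$ has $P_{1-i}(S_i)=0<P_i(S_i)$.
\end{description}
The first follows from condition (AP1) of \citet{bfhps}, which defines their universally consistent estimator. The second follows from their conditions (C$'$) and (AP2), under which their Theorem 18 is stated.

\begin{prop}
\label{prop:alpha}
Under {\bf (A)}, {\bf (C)}, and either {\bf (AP)} or {\bf (AP$'$)}, $\wa\to\alpha$ in probability.
\end{prop}

\begin{proof}
The hypothesis of Lemma~\ref{lem:mpe} holds for $(\Pt_0,\Pt_1)$. Under {\bf (AP)}, approximate any set in \eqref{eq:inf} using $Q=(\Pt_0+\Pt_1)/2$. Under {\bf (AP$'$)}, we have $\Pt_0(S_1)/\Pt_1(S_1)=\pi_0/(1-\pi_1)=\kappa_0$. The same holds with the classes exchanged. Given the observed labels, the two classes are i.i.d.\ samples from $\Pt_0$ and $\Pt_1$, and their sizes almost surely tend to infinity. The estimates of $\qt,\kappa_0,\kappa_1$ are therefore consistent, and $\alpha$ is a continuous function of these three numbers.
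\end{proof}

\subsection{The Kernel Rule}

Let $\sH$ be a reproducing kernel Hilbert space of measurable functions, with kernel $K$. We make the following assumption.
\begin{description}
\item[(K)] $\sup_xK(x,x)\le B^2<\infty$, $\sH$ is dense in $L^1(P_X)$, and $L$ is classification calibrated and $D$-Lipschitz in its second argument.
\end{description}
A universal kernel has the density property, since its space is uniformly dense in the continuous functions on a compact metric space \citep[Section 4.6]{sc08}. Convexity of $L$ is not required. For $\lambda_n>0$, the rule is
\[
\fhat\in\operatorname*{arg\,min}_{f\in\sH}\ \wR_{\wa}(f)+\lambda_n\|f\|_\sH^2 .
\]
A minimizer exists, because projecting onto the span of the $K(\cdot,X_j)$ does not increase the objective, which is continuous and coercive on that span. Comparison with $f=0$ gives
\[
\|\fhat\|_\sH\le M_n:=\sqrt{C/\lambda_n},\qquad C:=\max\{L(0,0),L(1,0)\}.
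\]

We need two standard facts, neither of which involves $\wa$. They use the symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{lt91}: if $\ell(y,\cdot)$ is $D$-Lipschitz with $\ell(y,0)=0$, $\mathcal F$ is a uniformly bounded class, and the $\sigma_j$ are independent uniform signs, then
\begin{equation}
\label{eq:rad}
\E\sup_{f\in\mathcal F}\Big|\frac1n\sum_j\ell(\Yt_j,f(X_j))-\E\ell(\Yt,f(X))\Big|
\le\frac{4D}{n}\,\E\sup_{f\in\mathcal F}\Big|\sum_j\sigma_jf(X_j)\Big|.
\end{equation}

\begin{lemma}
\label{lem:kernel}
Under {\bf (K)}, $\inf_{g\in\sH}\sR(g)=\sR^*$, and
\[
\Delta_n:=\sup_{\|f\|_\sH\le M_n}|\sR(f)-\wR_\alpha(f)|
\quad\text{satisfies}\quad
\E\Delta_n\le\frac{4DBM_n+C}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
If $\sR(f)<\infty$, then $\sR(f\ind{|f|\le m})\to\sR(f)$ as $m\to\infty$, by dominated convergence with bound $L_\alpha(\Yt,f(X))+C$. Thus $\sR^*$ is the infimum of $\sR$ over $L^1(P_X)$. On that space $\sR$ is Lipschitz and $\sH$ is dense, which proves the first claim.

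For the second, apply \eqref{eq:rad} to $\ell(y,z)=L_\alpha(y,z)-L_\alpha(y,0)$, using
\[
\E\sup_{\|f\|_\sH\le M_n}\Big|\sum_j\sigma_jf(X_j)\Big|
=M_n\,\E\Big\|\sum_j\sigma_jK(\cdot,X_j)\Big\|_\sH\le M_nB\sqrt n .
\]
The subtracted term contributes $\E|\sR(0)-\wR_\alpha(0)|\le C/\sqrt n$.
\end{proof}

\subsection{A Single Consistency Result}

\begin{thm}
\label{thm:consist}
Assume {\bf (A)} and {\bf (K)}, and let $\lambda_n\to0$ with $n\lambda_n\to\infty$. If $\wa\in(0,1)$ is any function of the sample that tends to $\alpha$ in probability, then
\[
R_P(\fhat)\to R_P^*\quad\text{in probability}.
\]
In particular, this holds for the estimator of Proposition~\ref{prop:alpha} under the assumptions made there.
\end{thm}

\begin{proof}
Since $L\ge0$, we have the pointwise inequality
\[
L_\alpha\le\rho_nL_{\wa},\qquad
\rho_n:=\max\Big\{\frac{\alpha}{\wa},\ \frac{1-\alpha}{1-\wa}\Big\}.
\]
For any fixed $g\in\sH$, the definition of $\fhat$ therefore gives
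\begin{equation}
\label{eq:chain}
\sR(\fhat)\le\Delta_n+\wR_\alpha(\fhat)
\le\Delta_n+\rho_n\wR_{\wa}(\fhat)
\le\Delta_n+\rho_n\big(\wR_{\wa}(g)+\lambda_n\|g\|_\sH^2\big).
\end{equation}
In probability, $\rho_n\to1$, and $\Delta_n\to0$ by Lemma~\ref{lem:kernel} because $n\lambda_n\to\infty$. Also $\wR_{\wa}(g)\to\sR(g)$ by the law of large numbers, since $\wR_{\wa}(g)$ combines two averages of bounded i.i.d.\ variables with coefficients $\wa$ and $1-\wa$. The right side of \eqref{eq:chain} thus tends to $\sR(g)$, which by Lemma~\ref{lem:kernel} can be taken arbitrarily close to $\sR^*$. Hence $\sR(\fhat)\to\sR^*$ in probability, and Lemma~\ref{lem:reduce} finishes the proof.
\end{proof}

{\bf Remark:} With the weight \eqref{eq:alpha}, both consistency theorems of \citet{bfhps} are special cases. Both assume $\pi_0,\pi_1<\frac12$, which implies {\bf (A)}. Their Theorem 18 assumes that neither class support contains the other, which implies {\bf (C)}, and that $\lambda_n\sqrt{n/\log n}\to\infty$, which implies $n\lambda_n\to\infty$. Their Theorem 19 restricts the loss and clips $\fhat$ to an interval $[-T,T]$ with $T>0$. Clipping preserves the sign of $\fhat$, so it leaves $R_P(\fhat)$ unchanged.

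\section{Conclusion}

Binary mutual contamination takes place on a segment, and the mutually irreducible sources are its endpoints. This gives identifiability and maximal denoising directly, and necessity after a count of rational points. For classification, any consistent estimate of the class weight suffices, even one computed from the training sample itself. The rate of convergence for mixture proportion estimation in \citet{bfhps} remains of independent interest, but consistency does not depend on it, and we have not reproved it.

\appendix

\section{The Weight in the Original Consistency Theorems}
\label{app:weight}

Lemma 15 of \citet{bfhps} uses the weight $\alpha'=(\frac12-\pi_0)/d$. Its proof takes $\Pr(Y=1\mid\Yt,X)$ to be independent of $X$, which does not follow from the model. From $\qt=\mu_0+cq$ and $q=\pi_0+d\qt$ we get
\[
\alpha=\qt+c\,(\tfrac12-q),\qquad \alpha'=\qt+(\tfrac12-q)/d .
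\]
The two weights therefore agree only when $q=\frac12$ or there is no noise.

The difference affects the conclusion. Let $X$ take three values with probabilities $\frac23,\frac14,\frac1{12}$, at which $\eta$ equals $0,\frac23,1$. Take $\mu_0=0$ and $\mu_1=\frac12$, and let each $\sS_k$ consist of all subsets. Then $q=\frac14$, $\pi_0=\frac17$, $\pi_1=0$, and neither class support contains the other, so the original distributional hypotheses hold. At the middle point,
\[
\alpha=\tfrac14<\etat=\tfrac13<\alpha'=\tfrac5{12}.
\]
The original estimate of the weight tends to $\alpha'$. Lemma~\ref{lem:kernel}, \eqref{eq:W} and \eqref{eq:chain} are valid for any limiting weight in $(0,1)$, so the resulting rule asymptotically minimizes \eqref{eq:W} with $\alpha'$ in place of $\alpha$. With probability tending to one it therefore labels the middle point $0$, although $\eta=\frac23$ there. Its excess risk is then at least $\frac14\cdot\frac13=\frac1{12}$.

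\end{document}
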